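# Random Rectilinear Full Sets Have Logarithmic Length

Claude

*Autonomous unpublished manuscript*

A planar terminal set is full if every terminal is a leaf in each of its rectilinear Steiner minimal trees. Salowe and Warme showed that a full set of $n$ terminals in the unit square has a tree of length $O(\log n)$. We show that almost all full sets attain this order. If $n$ independent uniform terminals in the unit square are conditioned to be full, then with probability tending to 1 their tree has length $\Theta(\log n)$. The conditioning event has probability $((\gamma+o(1))/n)^n$ for a constant $\gamma>0$. We also determine the worst case: the supremum of the length over all full sets of $n$ terminals in the unit square is $\frac23\log_2 n+O(1)$.

## 1. INTRODUCTION

A *rectilinear Steiner minimal tree* for a finite set $V$ of *terminals* in the plane is a shortest network of horizontal and vertical segments that connects them. If each terminal is a leaf of every such tree, $V$ is a *full set*. Exact algorithms assemble an optimal tree from the trees of full sets. In analyzing one such algorithm, Salowe and Warme [8] noticed that these trees are short. An arbitrary set of $n$ terminals in the unit square may require length about $\sqrt n$ [2], but a full set requires only $O(\log n)$. They concluded that large full sets are improbable.

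We ask what a large full set looks like when it does occur. The obvious examples are zigzags within distance $O(1/n)$ of a line, and they have bounded length. One might therefore expect the logarithm to be an artifact of the proof, or at most a feature of contrived examples.

It is neither. A random full set has on the order of $1/t$ terminals at distance more than $t$ from its backbone, except with probability exponentially small in $1/t$. This holds for each $t$ between $1/n$ and 1. Each binary scale thus contributes a constant to the length, and the total is $\Theta(\log n)$.

Section 4 describes full sets in a form suited to computing volumes. In Section 5, we show that the worst-case length in the unit square is $\frac23\log_2 n+O(1)$. Section 6 treats uniformly distributed terminals. The probability of being full is estimated in Section 6.2, where we also deduce that the largest full subset of $n$ random terminals has size $\Theta(\sqrt n)$ with probability tending to 1. Section 6.3 gives a condition under which a terminal can be pulled away from the backbone without destroying optimality, and Section 6.4 uses it to prove the main result. Open problems appear in Section 7.

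## 2. TERMINOLOGY

A *network* is a connected finite union of horizontal and vertical segments, and $smt(V)$ is the least length of a network containing $V$. A set is in *general position* if its abscissae are distinct and its ordinates are distinct. It is *generic* if its coordinates are linearly independent over the rationals. Random terminals are generic with probability 1.

A *splitting* of $V$ is a pair of sets $A,B$, each of size at least 2, with $A\cup B=V$ and $|A\cap B|=1$. Every splitting satisfies $smt(V)\le smt(A)+smt(B)$, and $V$ is full exactly when the inequality is always strict. Since $smt$ is continuous, small perturbations of a full set are full. By repeated splitting, every terminal set has a Steiner minimal tree that is a union of Steiner minimal trees of full subsets. These *components* may be chosen freely, and they meet only at terminals.

We write $a^+=\max(a,0)$, and $\operatorname{Vol}$ denotes Lebesgue measure. Let $f_n$ be the probability that $n$ independent uniform terminals in the unit square form a full set.

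## 3. LITERATURE SURVEY

Hanan [5] proved that some Steiner minimal tree lies in the *grid graph* formed by the horizontal and vertical lines through the terminals. Hwang [6] determined the form of the tree of a full set; see also Richards and Salowe [7]. These are the only results on Steiner trees that our proofs assume.

The closest earlier work is that of Salowe and Warme [8]. Their Corollary 5 is the $O(\log n)$ bound, and the proof of their Theorem 10 shows that $f_n$ decays faster than any exponential. They give no lower bound on either quantity, and we know of no later determination of either.

Subsequent work has counted the candidate full sets that survive geometric tests within a larger input. Fößmeier and Kaufmann [3] and Fuchs, Kern, and Wang [4] treat the worst case. Zachariasen [13] and Wulff-Nilsen [12] treat random inputs; the latter bounds the expected number of candidates of size $k$ by $O(n\pi^k)$. These bounds rest on necessary conditions. Our lower bounds require proofs that many large trees really are optimal. A recent problem list [9] asks about random and worst-case lengths of Euclidean Steiner trees, without conditioning on fullness.

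Our question is modeled on Sylvester's problem. Valtr [10] computed the probability that $n$ random points in a square are in convex position. Bárány [1] found its asymptotics for any planar convex body and showed that the conditioned points approach a limit curve.

Several of our tools are borrowed. Lemma 1(a) uses the standard sliding of segments [6, 7]. Inequality (3) appears in the proof of Corollary 5 of [8], and (4) is an exchange of the kind used in [3, 8, 13]. The shortcut in Lemma 6 is the familiar lune argument [8, Theorem 7]. The intervals in the proof of Theorem 2 are those of a Cartesian tree [11].

## 4. COMBS

### 4.1. The Form of a Full Set

We use Hwang's theorem in the following form; see [8, Corollary 3].

**Theorem 1** (*Hwang*). *A full set in general position has a Steiner minimal tree of the following kind. Two perpendicular segments, the long side and the short side, run from a common corner to two terminals. Every other terminal is attached to the interior of a side by one perpendicular segment. At most one is attached to the short side, and those attached to the long side lie alternately on its two flanks.*

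We call this a *Hwang tree*. On either side, the attached segment nearest the corner points away from the other side. Otherwise, sliding the piece between that segment and the corner would shorten the tree.

Let $V=\{p_0,\dots,p_{m+1}\}$, where $m\ge1$, $p_i=(x_i,y_i)$, and $x_0<\dots<x_{m+1}$. The *gaps* are the numbers $x_{k+1}-x_k$, and the *width* $w$ is their sum. The *band* is the closed horizontal strip between $y_0$ and $y_{m+1}$.

We say that $V$ is *alternating* if there are alternating signs $\sigma_1,\dots,\sigma_m$ with $\sigma_i(y_i-z)\ge0$ for every ordinate $z$ in the band. The *inner* terminals $p_1,\dots,p_m$ are called *upper* or *lower* according to their signs. The *height* $h_i$ of $p_i$ is its distance from the band.

The *chain* with *levels* $z_0,\dots,z_m$ has a horizontal segment at ordinate $z_k$ over the $k$th gap. On each line $x=x_i$, it has the shortest segment that joins $p_i$ to the adjacent horizontal segments. For an inner terminal, this vertical segment has length at least
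$$\sigma_iy_i-\tfrac12\sigma_i(z_{i-1}+z_i)+\tfrac12|z_i-z_{i-1}|.$$
Sum these bounds and add $w+|z_0-y_0|+|z_m-y_{m+1}|$. The chain has length at least
$$w+\sum_{i=1}^m\sigma_iy_i-\frac{\sigma_1y_0+\sigma_my_{m+1}}2+\frac{\Delta}{2},\tag{1}$$
where $\Delta$ is the total variation of the sequence $y_0,z_0,\dots,z_m,y_{m+1}$.

Let $\ell(V)$ be the value of (1) with $\Delta=|y_0-y_{m+1}|$. Every chain has length at least $\ell(V)$, and equality requires all its levels to lie in the band. For any $z$ in the band, the identity $a^+=(a+|a|)/2$ gives
$$\ell(V)=w+\sum_{i=1}^m|y_i-z|+\big(\sigma_1(z-y_0)\big)^++\big(\sigma_m(z-y_{m+1})\big)^+.\tag{2}$$
This is the length of the chain $T(z)$ with levels $y_0,z,\dots,z,y_{m+1}$. We call the vertical segments of $T(z)$ its *legs*.

A *comb* is an alternating set with $smt(V)=\ell(V)$.

Now consider any tree in the grid graph that contains $V$, and let $c_k\ge1$ be the number of its edges over the $k$th gap. Suppose that $c_k=1$ for each gap adjacent to $x_i$. Then $p_i$ and the ends of those edges are joined within the line $x=x_i$, because a path leaving the line could return only by the same edge. In particular, if every $c_k$ is 1, the tree contains a chain.

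**Lemma 1.** *(a) A full set of at least three terminals in general position is a comb, possibly after exchanging the coordinates. (b) A generic comb is full.*

*Proof.* (a) Take a Hwang tree. By symmetry, assume that its long side is horizontal and runs to the right from $p_0$, and that $y_{m+1}>y_0$. Then the short side points upward, and the inner terminals lie alternately above and below $y_0$.

Suppose that some inner terminal lies in the band, and let $p_k$ be the lowest one. Lift the part of the long side to the right of $x_k$ to ordinate $y_k$. Among the vertical segments that it meets beyond $x_k$, including the short side, half lengthen and half shorten by $y_k-y_0$. The length is unchanged and $p_k$ is no longer a leaf, a contradiction. Hence $V$ is alternating. The Hwang tree is a chain, so $smt(V)=\ell(V)$.

(b) Suppose that $smt(V)=smt(A)+smt(B)$ for a splitting. The union of optimal grid trees for $A$ and $B$ is an optimal grid tree for $V$ in which the common terminal is not a leaf. Its length is $\ell(V)$, so genericity forces every $c_k$ to be 1. It is therefore a chain with all levels in the band. All heights are positive, so every terminal is a leaf, a contradiction. ■

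### 4.2. Necessary Conditions and Sufficient Conditions

Call a family of points $(x_i,h_i)$, with $h_i\ge0$, *spread* if any two of them satisfy
$$|x_i-x_j|\ge\min(h_i,h_j),\tag{3}$$
and if, whenever $x_k$ lies strictly between $x_i$ and $x_j$,
$$|x_i-x_j|\ge\min(h_i,h_j)+\min(h_i,h_j,h_k).\tag{4}$$

**Lemma 2.** *Let $V$ be a comb.*

*(a) It remains a comb if any of its heights are decreased.*

*(b) The abscissae and heights of its upper terminals form a spread family, as do those of its lower terminals.*

*(c) If $m>5$, its band has thickness at most $2w/(m-5)$.*

*Proof.* (a) Decreasing a height by $\delta$ decreases $\ell$ by $\delta$ and decreases $smt$ by at most $\delta$.

(b) Let $p_i$ and $p_j$ be upper, and put $a=\min(h_i,h_j)$. In $T(z)$, join their legs by a horizontal segment at height $a$ above the band. We may now delete the part of one leg between the band and the new segment, which proves (3). Alternatively, we may delete this part of both legs and extend the leg of $p_k$ by $(a-h_k)^+$, which proves (4).

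(c) Let $z$ be the bottom of the band. At least $(m-3)/2$ of $p_2,\dots,p_{m-1}$ are upper. Their legs in $T(z)$ cross the band and have no branch points in their interiors. By the first exchange in (b), the distance between any two of them is at least the thickness of the band. ■

**Lemma 3.** *An alternating set $V$ is a comb in each of the following cases.*

*(a) It lies in a horizontal strip of thickness $d$, and all its gaps are at least $2d$.*

*(b) It arises from a comb $V_0$ with the same signs by increasing every gap by at least $\delta$ and moving the ordinates by a total of at most $\delta/2$.*

*Proof.* Let $T$ be an optimal grid tree for $V$.

(a) Form a chain that follows $T$ over each gap with $c_k=1$ and has level $y_0$ over the others. Each gap with $c_k\ge2$ saves at least $2d$ of horizontal length. It affects two vertical segments of the chain, each of length at most $d$. All unaffected vertical segments are contained in $T$. Hence the chain is no longer than $T$.

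(b) We may assume that some $c_k\ge2$. Let $\Gamma$ be the total increase in the gaps. Restoring the gaps shortens $T$ by at least $\Gamma+\delta$, and reaching the old ordinates costs at most $\delta/2$. So $T$ has length at least $\ell(V_0)+\Gamma+\delta/2$. This is at least $\ell(V)$, since $\ell$ is 1-Lipschitz in each ordinate. ■

## 5. THE LONGEST FULL SETS

We first show that (3) and (4) are the only obstacles to connecting points optimally to a line by separate vertical segments.

**Lemma 4.** *Let $S$ be a spread set of points above the $x$-axis. A network that contains $S$ and meets the axis has length at least the sum of the ordinates of $S$.*

*Proof.* Add to $S$ a point where the network meets the axis. The set remains spread, even if we move this point horizontally or lower the others. By continuity, it suffices to prove
$$smt(S)\ge\sum_Sy-\min_Sy\tag{5}$$
for spread sets in general position.

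If (5) holds for both parts of a splitting, their bounds add up to at least the bound for $S$, because the common terminal is at least as high as the minimum of either part. So we may assume that $S$ is full. For two points, (5) follows from (3). For more, Lemma 1(a) leaves two cases.

Suppose first that $S$ is a comb. Let its band be $\beta\le y\le\beta'$, and let $A$ and $B$ be its sets of upper and lower terminals. The terminals of $A$ cut $[x_0,x_{m+1}]$ into $|A|+1$ intervals, each containing at most one terminal of $B$. The lower of the two terminals bounding an interval has ordinate at least $\beta'$, except in one interval, where it has ordinate $\beta$. By (3) and (4),
$$w\ge|A|\beta'+\beta+\sum_By.$$
Formula (2) with $z=\beta'$ now gives $\ell(S)\ge\sum_Ay+\beta+|B|\beta'$. This implies (5) if $B\neq\emptyset$. If $B=\emptyset$, then $m=1$, and the last two terms of (2) supply the missing $\beta'-\beta$.

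Suppose next that $S$ is a comb with the coordinates exchanged. Number its points so that $y_0<\dots<y_{m+1}$, and take $z=x_{m+1}$. Then
$$smt(S)=y_{m+1}-y_0+\sum_{i=1}^m|x_i-z|+\big(\sigma_1(z-x_0)\big)^+.$$
By (3), $|x_i-z|\ge y_i$ for $0\le i\le m$. If the last term is positive, it is therefore at least $y_0$. Otherwise $x_0$ lies between $z$ and $x_1$, and (4) gives $|x_1-z|\ge y_1+y_0$. In both cases (5) follows. ■

**Theorem 2.** *The supremum of $smt(V)$ over full sets $V$ of $n$ terminals in the unit square is $\frac23\log_2n+O(1)$.*

*Proof.* For the upper bound, we may assume that $V$ is a comb in general position. By (2) and Lemma 2(c), $smt(V)=\sum h_i+O(1)$. By symmetry, it suffices to bound the sum of the upper heights by $\frac13\log_2n+O(1)$. We consider only upper terminals of height at least $1/n$, since the others contribute at most 1.

Call a terminal *enclosed* if there are higher terminals both to its left and to its right. The heights of the remaining terminals increase up to the highest one and then decrease. By (3), these heights sum to at most 2.

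For an enclosed terminal $v$, take the nearest higher terminals on its left and right. Let $I_v$ be the open interval between their abscissae, and let $\mu_v$ be the smaller of their heights. By (4), $|I_v|\ge\mu_v+h_v$.

The function $\frac13(\rho+1)\log_2\rho$ is convex for $\rho\ge1$. At $\rho=2$ it has value 1 and some slope $a>0$. Comparing it with this tangent at $\rho=\mu_v/h_v$, we get
$$h_v\le\tfrac13|I_v|\log_2(\mu_v/h_v)+a(2h_v-\mu_v).\tag{6}$$

For fixed $t$, the intervals $I_v$ with $h_v<t\le\mu_v$ are disjoint. Indeed, each lies between consecutive terminals of height at least $t$, and $v$ is its highest terminal. Hence
$$\sum_v|I_v|\ln(\mu_v/h_v)\le\int_{1/n}^1\frac{dt}t=\ln n.$$

Each $v$ cuts $I_v$ into two parts. A part that contains terminals equals $I_{v'}$ for the highest of them, $v'$, and then $\mu_{v'}=h_v$. An empty part has length at least $h_v$ by (3). Each part arises only from its lower endpoint, and the empty parts are disjoint. So $\sum2h_v\le\sum\mu_v+1$. Summing (6) proves the upper bound.

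For the lower bound, let $w=n-1$ be large, and choose $L$ with $16\cdot2^L\le w<32\cdot2^L$. For each $k\ge1$ with $8k+3<w$, put
$$H_k=\tfrac{16}3\gcd(k,2^L),$$
and place terminals at $(8k,H_k)$ and $(8k+3,-H_k)$. At every other integer abscissa in $[0,w]$, place a terminal on the axis. The resulting set $V_0$ is alternating, with upper terminals at even abscissae.

We have $H_k\le w/3$. Since $\gcd(k,2^L)$ is 1 plus the sum of $2^{j-1}$ over those $1\le j\le L$ for which $2^j$ divides $k$,
$$\ell(V_0)=w+2\sum_kH_k=\tfrac23w\log_2w+O(w).$$

The points $(8k,H_k)$ are spread. To see this, let $\min(H_j,H_k)=16d/3$. Then $d$ divides $j$ and $k$, so the abscissae differ by at least $8d=\frac{16}3(d+\frac d2)$. A point in between either has height at most $\frac{16}3\cdot\frac d2$, or has an index divisible by $d$. In the latter case the abscissae differ by at least $16d$. Thus (3) and (4) hold.

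Let $T$ be an optimal grid tree for $V_0$. Let $R$ be the closure of a component of $T$ minus the axis, and suppose that $R$ meets the axis in $j_R$ points. Each of them is the end of a pendant vertical grid edge of $R$, of length at least $16/3$. Delete all but one of these edges and apply Lemma 4. The length of $R$ is at least $\frac{16}3(j_R-1)$ plus the sum of the heights of its terminals.

Put $J=\sum_R(j_R-1)$. Since $T$ is connected, its intersection with the axis has at most $J+1$ components. Consecutive terminals on the axis are at most 2 apart, so this intersection has length at least $w-2J$. Adding the bounds shows that $V_0$ is a comb.

By Lemma 3(b), there are generic combs arbitrarily close to $V_0$, and they are full by Lemma 1(b). Scaling one of them into the unit square completes the proof. ■

## 6. A PROBABILISTIC ANALYSIS OF FULL SETS

By Hanan's theorem, $smt$ is piecewise linear in the coordinates, so all sets considered below are measurable. We ignore sets of measure zero.

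### 6.1. Volume Estimates

Let $Q_k$ be the set of vectors in $[0,1]^k$ that have, for every $t>0$, at most $1+1/t$ coordinates of size at least $t$. Suppose that a comb has width and heights at most 1. By (3), its vector of upper heights lies in such a set, as does its vector of lower heights.

Given $t$ and a set $A$ of vectors, let $A^t$ be the set of all vectors obtained from members of $A$ by replacing each coordinate greater than $t$ with a number in $(t/2,t]$.

**Lemma 5.** *(a) $\operatorname{Vol}(Q_k)\le(2e^2/k)^k$.*

*(b) Let $A\subseteq Q_r$ and $0<t\le1$. The members of $A$ with exactly $k$ coordinates greater than $t$ have volume at most $(16/(kt))^{2k}\operatorname{Vol}(A^t)$, where the factor is 1 if $k=0$. Moreover, $\operatorname{Vol}(A)\le e^{14/t}\operatorname{Vol}(A^t)$.*

*Proof.* (a) For $j\ge2$, the $j$th largest coordinate is at most $1/(j-1)$. Hence $\sum\sqrt{h_i}\le2\sqrt k$. This region has volume $2^k(4k)^k/(2k)!\le(2e^2/k)^k$.

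(b) Let $S$ be a set of $k$ indices. Let $A_S$ consist of the members of $A$ that exceed $t$ exactly on $S$, and let $B_S$ be its projection onto the other coordinates. The fibers of the projection lie in $Q_k$, so
$$\operatorname{Vol}(A_S)\le\Big(\frac{4e^2}{kt}\Big)^k\operatorname{Vol}\big(B_S\times(t/2,t]^S\big).$$
The product sets lie in $A^t$. A member of $A^t$ has at most $3/t$ coordinates greater than $t/2$, so it lies in at most $(3e/(kt))^k$ of them. Since $12e^3<16^2$, the first claim follows.

For the second claim, $k$ takes at most $3/t\le e^{2/t}$ values, and each factor is at most $e^{32/(et)}<e^{12/t}$. ■

### 6.2. The Probability of Being Full

**Theorem 3.** *The limit $\gamma=\lim_{n\to\infty}nf_n^{1/n}$ exists, and $1/16\le\gamma\le4e^2$.*

*Proof.* We first show that, for $n\ge4$,
$$n^{-2}(16n)^{-n}\le f_n\le4\Big(\frac{4e^2}{n-3}\Big)^{n-2}.\tag{7}$$
For the upper bound, fix one of the two orientations, one of the two sign patterns, the abscissae, and the two end terminals. Then apply Lemma 5(a) to the upper heights and to the lower heights.

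For the lower bound, put $d=1/(8n)$. With probability at least $2^{-n}$, all gaps are at least $4d$. Independently, require the two end ordinates to lie within $d/n$ of $1/2$. Require the others to lie alternately above and below $1/2$, at distances between $d/n$ and $d$. These requirements hold with probability at least $d^n/n^2$, and Lemmas 3(a) and 1(b) apply.

We prove that the limit exists by submultiplicativity. To a positive vector $(g_1,h_1,\dots,g_m,h_m)$, associate the terminals
$$(0,0),\qquad(x_m,0),\qquad(x_i,(-1)^ih_i)\quad(1\le i\le m),$$
where $x_i=g_1+\dots+g_i$. Let $G_m$ be the cone of vectors for which this set has $smt$ equal to $\sum g_i+\sum h_i$.

For a vector in $G_m$, moving the terminal $(x_m,0)$ any distance to the right gives a comb, as one sees by projecting a network onto the half-plane $x\le x_m$. So the heights on each side are spread. Also, $G_m$ is closed under decreasing heights, as in Lemma 2(a).

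A subtree of a Steiner minimal tree is optimal for its terminals together with the points where it meets the rest of the tree. Cutting at $(x_m,0)$ therefore gives
$$G_{m+m'}\subseteq G_m\times G_{m'}.$$

Let $U_m$ be the volume of the part of $G_m$ where $\sum g_i\le1$ and $\max h_i\le1$. Define $u_m$ in the same way, but with $\max h_i\le1/3$. We claim that
$$n^{-O(1)}\,n!\,u_{n-2}\le f_n\le4\,n!\,U_{n-3}.\tag{8}$$
For the right inequality, cut the tree $T(y_0)$ of a comb at the foot of its $(n-3)$rd leg. The left part gives a vector counted by $U_{n-3}$, and the six remaining coordinates lie in $[0,1]$.

For the left inequality, take a vector of $G_{n-2}$ with $\sum g_i\le1-3/n$ and $\max h_i\le1/3$. Such vectors have volume at least $(1-3/n)^{2n}u_{n-2}$. Move the right end to the right by any amount in $(0,n^{-2})$. Next add $n^{-2}$ to every gap and $n^{-4}$ to every $h_i$, and lift the right end by any amount in $(0,n^{-4})$. Finally, translate the set so that its left end is anywhere in $(0,1/n)\times(0.4,0.6)$. By Lemma 3(b), the result is a comb in the unit square. This parametrization preserves volume, which proves (8).

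Let $\lambda=\liminf_k((2k)!\,u_k)^{1/k}$. Fix $k$, put $K=k^{1/3}$, and define
$$Z_m=\int_{G_m\cap\{\max h_i\le K\}}e^{-\sum g_i}.$$
These numbers are finite and satisfy $Z_{m+m'}\le Z_mZ_{m'}$. Hence $\limsup_m Z_m^{1/m}\le Z_k^{1/k}$.

For large $m$, fix the gaps and apply Lemma 5(b) to each side in turn, with $t=K/(2m)$. Integrating over the gaps and scaling by $2m$ gives
$$U_m\le e^{56m/K}(2m)^{-2m}e^{2m}Z_m.$$
By Stirling's formula,
$$\limsup_m\big((2m)!\,U_m\big)^{1/m}\le e^{56/K}Z_k^{1/k}.$$

By homogeneity, the integral of $\exp(-\max(\sum g_i,\,3\max h_i))$ over $G_k$ equals $(2k)!\,u_k$. Splitting the integral $Z_k$ according to whether $\sum g_i\ge3K$, we obtain
$$Z_k\le(2k)!\,u_k+(3K^2)^k/k!.$$
The $k$th root of the last term tends to 0. Letting $k$ tend to infinity along a sequence that realizes $\lambda$ shows that $\limsup((2m)!\,U_m)^{1/m}\le\lambda$.

Since $u_m\le U_m$, both normalized sequences converge to $\lambda$. By (8), $nf_n^{1/n}\to e\lambda/4$, and (7) gives the stated bounds. ■

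The proof of Theorem 10 in [8] counts subsets that are full in their own right, regardless of the other terminals, and it applies to subsets of size $\Omega(n)$. We can now locate the threshold.

**Corollary 1.** *Take $n$ independent uniform terminals in the unit square, and fix $a>0$. The expected number of full subsets of size $k=\lfloor a\sqrt n\rfloor$ is $(e\gamma/a^2+o(1))^k$. With probability tending to 1, the largest full subset has size $\Theta(\sqrt n)$.*

*Proof.* The expectation is $\binom nkf_k$, which gives the first claim. If $a^2>e\gamma$, the bound $\binom nk\le(en/k)^k$ shows that the sum of these expectations over all $k\ge a\sqrt n$ tends to 0.

For the lower bound, put $d=n^{-1/2}$. Divide a horizontal strip of thickness $3d$ into columns of three $d\times d$ squares, and keep every seventh column. By Chebyshev's inequality, with probability tending to 1 a fixed positive fraction of these columns have all three squares occupied. Choose terminals from the middle squares of the first and last such columns, and alternately from the top and bottom squares of the others. They form a full set by Lemmas 3(a) and 1(b). ■

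### 6.3. Raising a Terminal

Lowering a terminal of a comb is always permitted. Raising one may violate (4) for two distant terminals, or it may make an entirely different tree optimal. The next lemma gives a condition that excludes every such failure.

Let $p$ and $r$ be upper terminals. We say that $r$ is *$u$-far* from $p$ if there are upper terminals $p=q_0,q_1,\dots,q_5=r$ whose abscissae are monotone and advance by at least $2u$ at each step. This relation does not depend on the heights, and it persists when $u$ decreases.

Put $a_0(u)=x_p$. Let $a_{k+1}(u)$ be the least abscissa of an upper terminal that is at least $a_k(u)+2u$, or $\infty$ if there is none. Define $a_{-k}(u)$ symmetrically. The upper terminals that are not $u$-far from $p$ are exactly those with $a_{-5}(u)<x<a_5(u)$. For $k\ge0$, $a_k(u)$ is nondecreasing in $u$.

**Lemma 6.** *Let $p$ be an upper terminal of height $h$ in a comb $V$, and let $V'$ arise by raising $p$ to height $h'>h$. Suppose that $V'$ is in general position, and that every upper terminal $r$ of $V$ with height $h_r>h$ is $\max(h_r,h')$-far from $p$. Then $V'$ is a comb.*

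*Proof.* Take the top of the band as the $x$-axis, and let $p'$ be the raised terminal. Let $T$ be a Steiner minimal tree for $V'$ whose components are Hwang trees. Let $R$ be the connected piece of $T\cap\{y>h\}$ that contains $p'$.

If $R$ contains no other terminal, project it vertically onto the line $y=h$. This gives a network for $V$ and saves at least $h'-h$. Then $smt(V')\ge\ell(V)+h'-h=\ell(V')$, as required.

Otherwise, $R$ contains a path $P$ from $p'$ to another terminal, with no terminal in its interior. This path lies in a single Hwang tree. Call the maximal horizontal segments of that tree *lines*. Each line ends at a terminal.

*Claim.* Let a line have ordinate $z>h$, and put $u=\max(z,h')$. Then for $k=1$ and $k=3$, the line does not extend over the interval $[a_k(u)-u,\,a_{k+1}(u)+u]$. The same holds on the left of $p$.

Suppose that it does. Every terminal other than $p'$ with ordinate at least $z$ is $u$-far from $p$. The interval lies strictly between $x_p$ and $a_5(u)$, so all terminals over it are below $z$. Thus all segments attached to the line inside the interval point downward. By Theorem 1, there is at most one of them.

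Consequently, the line has no branch point over one of the two disjoint open intervals of radius $u$ about $a_k(u)$ and $a_{k+1}(u)$. Below the midpoint of this piece lies an upper terminal $q$, with $0<y_q<z\le u$. Its distance from either end of the piece is less than $2u$. Delete the piece, and join $q$ to the end from which it has been separated. This shortens $T$, and the claim follows.

We next find a line met by $P$ that ends at a terminal other than $p'$ and contains a point whose abscissa $\xi$ satisfies
$$a_{-2}(h')-h'<\xi<a_2(h')+h'.$$
The first line used by $P$ contains a point of abscissa $x_p$, so it will do unless it ends at $p'$. If it ends at $p'$, the claim confines it to the displayed range. The other end of $P$ is $h'$-far from $p$ and lies outside this range. So $P$ uses a second line, and that line will do.

Let this line have ordinate $z$, and put $u=\max(z,h')$. Its terminal is $u$-far from $p$, say on the right, and so has abscissa at least $a_5(u)$. Also $\xi<a_2(u)+u\le a_3(u)-u$. The line therefore extends over $[a_3(u)-u,\,a_4(u)+u]$, contrary to the claim. ■

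### 6.4. The Shape of a Random Full Set

We first show that a long stretch without a tall terminal is unlikely, because raising a terminal there leads to much more volume.

Fix the abscissae, the signs, the two end terminals, and the lower terminals, all in general position. Assume that the top of the band is at least $1/3$ below the top of the unit square. Let $F$ be the set of vectors of upper heights that give a comb in the square. By Lemma 2(a), $F$ is closed under decreasing coordinates.

Fix $s_0>0$. Give each upper terminal a *position* $X$ as follows. The first has position 0, and the positions of consecutive upper terminals differ by the smaller of $s_0$ and the difference of their abscissae. Then
$$u\ge s_0\ \text{ and }\ |X_r-X_p|\ge15u\quad\Longrightarrow\quad r\text{ is }u\text{-far from }p.\tag{9}$$
Indeed, we can take four steps from $p$ toward $r$, each advancing the position by between $2u$ and $3u$, and then step to $r$.

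We use the constants
$$M=2^{326},\qquad\Lambda=160,\qquad D=52M\Lambda.$$
Let $s_j=2^js_0$, and let $t=s_L$, where $L\ge1$ and $\Lambda t\le1/3$. Let $F'$ be the part of $F$ in which all heights are at most $\Lambda t$.

A *core* $J_0$ is a half-open interval of positions of length $Dt$. For $0\le j\le L$, obtain $J_{j+1}$ by extending $J_j$ at both ends by
$$\rho_j=15M\Lambda\sqrt{s_jt}.$$
The interval $J_{L+1}$ is the *window* of the core. Since $\sum\rho_j<Dt$, it lies inside the concentric interval of length $3Dt$.

A window is *flat* if all its terminals have height at most $t$ and some terminal in its core has height greater than $s_0$. Here and in the next lemma, all terminals are upper.

**Lemma 7.** *Under the uniform distribution on $F'$, and given the heights outside a window, the conditional probability that the window is flat is at most $1/16$.*

*Proof.* Fix the heights outside the window. All volumes below are taken in the remaining coordinates.

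Define the *rank* of a height vector to be the largest $j\le L$ for which $J_j$ contains a terminal higher than $s_j$. If the window is flat, the rank $j$ exists and is less than $L$. Moreover, for $j<k\le L+1$, all heights in $J_k$ are at most $s_k$. Put $s=s_j$, and call a terminal *high* if it lies in $J_{j+1}$ and has height in $(s,2s]$. At least one high terminal lies in $J_j$.

Let $p$ be high, and let $r$ have height $h_r>4s$. We check that $r$ is $h_r$-far from $p$. If $r\in J_k\setminus J_{k-1}$, then $k\ge j+3$, and
$$|X_r-X_p|\ge\rho_{k-2}\ge15s_k\ge15h_r.$$
If $r$ is outside the window, then $|X_r-X_p|\ge\rho_L\ge15\Lambda t\ge15h_r$. In both cases (9) applies. Lemmas 6 and 2(a) now give the following rule, valid outside a set of measure zero.

> Let $4s\le u\le\Lambda t$. If every terminal higher than the high terminal $p$ is $u$-far from it, then $p$ can be given any height up to $u$ without leaving $F'$.

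The rule remains valid after other high terminals are lowered.

*Case 1: There are at most $M$ high terminals.* Start at a high terminal in $J_j$. As long as there is a higher terminal whose position is within $\rho_j/M$ of the current one, move to it. The first $M$ moves cannot leave $J_{j+1}$, so they visit only high terminals. The process therefore stops after at most $M-1$ moves, at a high terminal $p$. By (9), the rule applies to $p$ with $u=\Lambda\sqrt{st}$.

For fixed $j$, partition the vectors in this case into classes $A_p$, according to a fixed choice of such a $p$. Let $B_p$ be the set of vectors in $F'$ for which $p$ is the only terminal in $J_{j+1}$ higher than $2s$. The sets $B_p$ are disjoint.

A line in the direction of the coordinate $h_p$ meets $A_p$ in length at most $s$. If it meets $A_p$ at all, it meets $B_p$ in length at least $u-2s\ge u/2$. So Case 1 with rank $j$ has probability at most $2s/u$. The sum over all ranks is at most
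$$\frac2\Lambda\sum_{j<L}\sqrt{s_j/t}\le\frac5\Lambda=\frac1{32}.$$

*Case 2: There are more than $M$ high terminals.* Let $Y(p)$ be the set of terminals that are not $4s$-far from $p$. It consists of consecutive terminals, and their abscissae are covered by ten half-open intervals of length $8s$. By (3), at most 160 of them are higher than $s/2$. Hence $Y(p)$ lies in $J_{j+1}$ for every high $p$, except possibly the first 160 and the last 160.

For each high $p$ with $Y(p)$ in $J_{j+1}$, let $S$ be the set of the other high terminals in $Y(p)$. Halve the heights in $S$, and then double the height of $p$. After the halving, no terminal of $Y(p)$ is higher than $p$. The rule with $u=4s$ shows that the result lies in $F'$.

For fixed $(j,p,S)$, this operation is a linear map with determinant at least $2^{-160}$. The resulting vector has rank $j+1$, so it determines $j$. It also determines $p$, which is its only terminal in $J_{j+1}$ higher than $2s$. The members of $S$ are still higher than $s/2$, so it leaves at most $2^{160}$ choices for $S$.

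Thus every vector in Case 2 lies in the domain of at least $M-320$ of these maps, while every vector in $F'$ lies in the image of at most $2^{160}$ of them. Case 2 therefore has probability at most $2^{320}/(M-320)\le1/32$. ■

By Lemma 1(a), a random full set is almost surely a comb, after exchanging the coordinates if it is not one already. Let $N(t)$ be the number of its terminals at distance greater than $t$ from its band.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $V$ consist of $n\ge3$ independent uniform terminals in the unit square, conditioned to be full. Then its band has thickness at most $C/n$, and for every $t\in[1/n,1]$,*
$$N(t)\le4/t\qquad\text{and}\qquad P[\,N(t)\le c/t\,]\le Ce^{-c/t}.$$
*With probability at least $1-Ce^{-c\sqrt n}$,*
$$c\log_2n\le smt(V)\le\tfrac23\log_2n+C.$$

*Proof.* The deterministic bounds follow from Lemma 2 and Theorem 2. For the probability bounds, we may assume that $n$ is large and that $t$ is smaller than a suitable constant, since otherwise they follow by enlarging $C$.

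Let $s_0=\eta/n$, where $\eta\le1/2$ is a constant to be chosen. Call a comb *regular* if at most $n/40$ of its gaps, at most $n/40$ of its upper heights, and at most $n/40$ of its lower heights are $s_0$ or less.

Any $k$ specified gaps of a uniform sample have joint density at most $n^k$. So all of them are at most $s_0$ with probability at most $\eta^k$. Likewise, $k$ specified heights of at most $s_0$ occupy volume $(\eta/n)^k$. Take $k=\lceil n/40\rceil$, and apply Lemma 5(a) to the unrestricted heights, of which there are at least $n/3$ on each side. The unconditional probability of an irregular comb is at most
$$O(1)\cdot2^n\eta^{n/40}(6e^2/n)^{n-2}.$$
By (7), we can fix $\eta$ so that this is at most $e^{-n}f_n$ for large $n$.

Rounding $t$ up by a factor of at most 2, we may assume that $t=2^Ls_0$ with $L\ge1$. The band is thin, so there is room at least $1/3$ on one side of it. By reflection, take this to be the upper side. Fix all data except the upper heights, as before Lemma 7, and assume that the gaps satisfy the regularity condition.

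For a constant $\delta\in(0,1)$, let $A$ be the set of vectors in $F$ that have at most $n/40$ heights of $s_0$ or less and at most $\delta/t$ heights greater than $t$. We bound the volume of $A$ through that of $A^t$.

The last position is at least $((n-5)/2-n/40)s_0\ge0.4\eta$. For small $t$, the range of positions therefore contains $W\ge\eta/(9Dt)$ disjoint windows. Consecutive positions differ by at most $s_0$, so each core contains at least $Dt/s_0$ terminals.

A vector in $A^t$ lies in $F'$ and has all heights at most $t$. Since $t/2\ge s_0$, it still has at most $n/40$ heights of $s_0$ or less. Any $W/2$ or more cores together contain at least $n/18$ terminals. Hence at least $W/2$ windows are flat.

Whether a window is flat depends only on the heights inside it. By repeated use of Lemma 7, any $k$ specified windows are all flat with probability at most $16^{-k}$. Therefore
$$\operatorname{Vol}(A^t)\le2^W16^{-W/2}\operatorname{Vol}(F')\le2^{-W}\operatorname{Vol}(F).$$
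Lemma 5(b), summed over $k\le\delta/t$, now gives
$$\frac{\operatorname{Vol}(A)}{\operatorname{Vol}(F)}\le\Big(1+\frac\delta t\Big)\Big(\frac{16}\delta\Big)^{2\delta/t}2^{-W}\le\exp\left[\frac1t\Big(\delta+2\delta\ln\frac{16}\delta-\frac{\eta\ln2}{9D}\Big)\right].$$
For a small enough constant $\delta$, this is at most $e^{-c'/t}$ with $c'>0$.

Integrate over the fixed data. By Lemma 1(b), each of the two orientations of a comb has probability at most $f_n$. So, conditionally on fullness,
$$P[\,N(t)\le\delta/t\,]\le2e^{-c'/t}+2e^{-n}.$$
Since $1/t\le n$, this proves the first probability bound.

Finally, apply that bound to every power of 2 in $[1/n,\,n^{-1/2}]$. Except with probability $O(e^{-c\sqrt n}\log n)$, we have $N(t)>c/t$ at all these values. Summing over them gives
$$smt(V)\ge\sum_ih_i=\int_0^1N(t)\,dt\ge\sum_t\frac t2N(t)\ge\frac c2\Big(\frac12\log_2n-1\Big).$$
Decreasing $c$ and increasing $C$ completes the proof. ■

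## 7. CONCLUSIONS

The logarithmic bound of Salowe and Warme has the correct order for the longest full sets and for typical ones. In the worst case, two exchange inequalities determine the leading constant. In the random case, the volume gained by long legs forces them to occur throughout the range of scales.

These results concern sets that are full in their own right. They do not describe the components of a Steiner minimal tree on unconditioned random terminals, and we claim no improvement in the running time of exact algorithms.

Three problems remain open. First, we have not determined $\gamma$, and our bounds on it are far apart. Second, the constant $c$ in Theorem 4 is extremely small. We conjecture that $smt(V)/\log_2n$ converges in probability to a constant less than $2/3$. Third, it is natural to ask whether the conditioned set converges in distribution in the Hausdorff metric. Points in convex position approach a curve [1], whereas Theorem 4 suggests that the limit here is a segment together with infinitely many isolated points accumulating on it.
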